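\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\X}{{\mathcal X}}
\newcommand{\Sub}{{\mathcal S}}
\newcommand{\Dir}{{\mathcal E}}
\newcommand{\Def}{{\mathcal D}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\ind}[1]{{\mathbb I}\{#1\}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{Markov subbases with near-linear mixing time\\ for balanced bounded contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
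We consider multiway contingency tables with bounded cells under an
arbitrary non-saturated hierarchical model and, more generally,
hierarchical logit models with $K$ response categories. We assume that
every factor has sufficiently many levels and that the fiber is
balanced. Roughly, this means that its margins are close to those of a
real table in which every count is at least $\delta$ times the largest
bound, apart from a thin set of structural zeros. For such a fiber we
prove that the Diaconis--Sturmfels chain with moves supported on
subtables of bounded size has logarithmic Sobolev constant of order
$1/M$, where $M$ is the sum of the bounds. Hence it mixes to the exact
conditional distribution in $O(M\log M)$ steps from every starting
table. The constants and the size of the moves depend only on $K$,
$\delta$ and the number of factors. When the bounds have constant size,
as for zero-one tables, the order $M\log M$ cannot be improved.

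{\bf keywords}: Markov subbasis, hierarchical logit model, logarithmic
Sobolev inequality, mixing time
\end{abstract}

\section{Introduction}

An exact conditional test of a logit model requires samples from a set
of contingency tables with given margins, in which each cell is bounded
by its number of trials. The algorithm of \citet{DS98} produces such
samples by a random walk. A set of moves that works for all margins and
all bounds is usually far too large. One therefore looks for a
\emph{Markov subbasis} \citep{CDS06}, which only has to connect the
fiber at hand.

For two-way tables, \citet{RY10} showed that the basic $2\times2$ moves
suffice whenever the bounds are positive. This extends the theorem of
\citet{Ry57} on zero-one matrices. \citet{HTY10} obtained a similar
result for bivariate logistic regression. With more factors, positivity
is no longer enough. \citet{HT10} showed that moves of degree two fail
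for zero-one tables under the many-facet Rasch model, and left open the
description of a connecting set. \citet{KRS14} showed that the quadratic
moves of a graphical model can fail even in the interior of the marginal
cone. Markov bases of $3\times I\times J$ tables are arbitrarily
complicated \citep{DO06}.

Connectivity also says nothing about how long the walk must run. For
two-way zero-one tables, \citet{FQW26} found the worst-case spectral gap
over all margins, and \citet{TY23} proved a sharp logarithmic Sobolev
inequality for sparse regular margins. When only the total of each
category is fixed, the sharp inequality is due to \citet{LY98} and
\citet{Sa21}. Bounded two-way tables can also be counted approximately
in polynomial time \citep{OA26,CL26}. None of these results covers, for
instance, three-way zero-one tables with given line sums.

We treat all non-saturated hierarchical models on $d$ factors, with $K$
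response categories. Let $B$ be the largest bound and $M$ the sample
size, that is, the sum of the bounds. Given $\delta>0$ we find
$\varepsilon>0$, and we assume that
\begin{enumerate}
\item[(i)] every factor has at least $1/\varepsilon$ levels;
\item[(ii)] in each line, either all cells or at most a fraction
$\varepsilon$ of the cells are structural zeros;
\item[(iii)] up to $\varepsilon B$ per cell, the margins are those of a
real table whose counts outside the structural zeros are at least
$\delta B$.
\end{enumerate}
Our main result, Theorem \ref{main}, concerns the walk with moves on
$N\times\dots\times N$ subtables, where $N=N(d,K,\delta)$. Under
(i)--(iii) its logarithmic Sobolev constant has order $1/M$, and it mixes
in $O(M\log M)$ steps from every table of the fiber. For fixed $B$ there
is a matching lower bound. So, up to a constant, imposing the margins
costs nothing: $M\log M$ is also the time needed to resample $M$
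independent responses in random order.

The proof has two parts. First we show that, in every table of the
fiber, the change of one response can be compensated locally in many
ways. This is an absorption argument in the spirit of design theory, see
e.g.\ \citet{BKLO16}. It uses the octahedral moves of \citet{GJ73} and
the counting argument of \citet{Er64}. Then we expand the square of the
generator into commuting and overlapping pairs of moves. This expansion
goes back to \citet{BE85}, and was used for spectral gaps by
\citet{BCDP06}, \citet{Ca08} and \citet{FQW26}. We apply it to an
extremal function, whose equation is that of \citet{Ro81}. The main new
step is to optimize at the same time over a set of frozen responses.
This turns a purely quadratic estimate into an entropy inequality.

Section \ref{recalls} contains the definitions. In Section
\ref{subbases} we construct the compensating moves and prove
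connectivity. Section \ref{partial} deals with tables in which some
responses are frozen. In Section \ref{mixing} we prove the main theorem,
give two examples on the role of the assumptions, and state an open
problem.

\section{Bounded contingency tables and balanced fibers}\label{recalls}

Write $[m]=\{1,\dots,m\}$ and let $\X=[I_1]\times\dots\times[I_d]$ be the
set of cells. For $J\subseteq[d]$, a \emph{$J$-slice} is the set of cells
with prescribed levels in the factors of $J$. Its dimension is $d-|J|$,
and a \emph{line} is a slice of dimension one. Put
$I_J=\prod_{j\in J}I_j$.

A table is an array $n(v,c)$ with $v\in\X$ and $c\in[K]$, where $K\ge2$.
A model is a family $\Delta$ of subsets of $[d]$, closed under taking
subsets, with $[d]\notin\Delta$. The empty family is allowed. The
\emph{margins} of a table are its sums over the $F$-slices,
$F\in\Delta$, taken separately for each category $c$. A \emph{fiber} is
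the nonempty set of nonnegative integer tables with given margins and
given cell totals $\sum_c n(v,c)=b_v$. Under the logit model with
interactions $\Delta$, the conditional distribution on a fiber is
\[
\sigma(n)\ \propto\ \prod_{v,c}\frac1{n(v,c)!}\,.
\]
For $K=2$, the array $n(\cdot,1)$ is a $d$-way table with upper bounds
$b_v$. If all $b_v\le1$, then $\sigma$ is uniform. A \emph{move} is an
integer table with zero margins and zero cell totals.

Let $\X_0=\{v:b_v=0\}$ be the set of structural zeros, and call the other
cells \emph{live}. Let $B$ be a positive integer with $b_v\le B$ for all
$v$, and put
\[
M=\sum_vb_v,\qquad W=|\X|B .
\]

\begin{definition}\label{balanced}
A set of cells is \emph{$\varepsilon$-thin} if it contains, of each line,
either all cells or at most a fraction $\varepsilon$ of them. A fiber is
\emph{$(\delta,\varepsilon)$-balanced} if all $I_j\ge1/\varepsilon$, the
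set $\X_0$ is $\varepsilon$-thin, and there is a real table $\mu\ge0$
with cell totals $b_v$ such that:
\begin{itemize}
\item $\mu(v,c)\ge\delta B$ for every live cell $v$ and every $c$;
\item for $n$ in the fiber and every $c$, the average of
$n(\cdot,c)-\mu(\cdot,c)$ over each $F$-slice, $F\in\Delta$, is at most
$\varepsilon B$ in absolute value.
\end{itemize}
\end{definition}

\begin{example}
If all $I_j\ge1/\varepsilon$ and the maximum likelihood fitted counts are
at least $\delta B$, the fiber is $(\delta,\varepsilon)$-balanced. For
$d=2$ and one-way margins, the fibers are those of $I_1\times I_2\times K$
tables under no three-way interaction. For $K=2$, $b_v=1$ and one-way
margins, they are those of the dichotomous many-facet Rasch model. For
$K=2$, $b_v=1$ and constant $t$-way margins, they are the sets of
orthogonal arrays of strength $t$ without repeated runs, and $\mu$ can be
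taken constant over the cells.
\end{example}

We shall use two simple facts. First, if $\X_0$ is $\varepsilon$-thin and
a slice $H$ contains a live cell, then
\begin{equation}\label{liveslice}
|H\cap\X_0|\le d\varepsilon|H| .
\end{equation}
To see this, start at the live cell and resample the free coordinates one
at a time. Second, consider the \emph{link}
$\Delta_J=\{F\subseteq[d]\setminus J:F\cup J\in\Delta\}$. It is a model on
the factors outside $J$. The restrictions to a $J$-slice of the tables of
a $(\delta,\varepsilon)$-balanced fiber all lie in one
$(\delta,\varepsilon)$-balanced fiber of $\Delta_J$.

It is convenient to label the individual trials. Fix a set
$\Sub\subseteq\X\times[B]$ of \emph{subjects}, with $b_v$ subjects in cell
$v$. An \emph{assignment} $y\in[K]^\Sub$ determines a table by counting.
Let $\Omega$ be the set of assignments whose table lies in the fiber; we
call $\Omega$ a fiber too. The uniform measure on $\Omega$ projects to
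$\sigma$.

For $N\le\min_jI_j$, one step of the chain $P_N$ from a table $n$ is as
follows.
\begin{itemize}
\item With probability $1/2$, stay at $n$.
\item Otherwise choose $N$ distinct levels of each factor uniformly. Then
choose uniformly a move $m$ with entries in $\{0,\pm1\}$ that is supported
on this subtable.
\item If $n+m\ge0$, go to $n+m$ with probability
$\min\{1,\sigma(n+m)/\sigma(n)\}$. In all other cases stay at $n$.
\end{itemize}
Write $\Ent(g)=\E(g\log g)-\E g\log\E g$. The \emph{logarithmic Sobolev
constant} $\rho$ is the largest number such that
$\rho\Ent_\sigma(f^2)\le\langle f,(I-P_N)f\rangle_\sigma$ for all $f$. The
mixing time $t_{\rm mix}(\eta)$ is the number of steps needed to come
within total variation distance $\eta$ of $\sigma$ from every table. We
use two results of \citet{DSC96} for lazy reversible chains. The spectral
gap is at least $2\rho$, and for $0<\eta\le1/4$,
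\begin{equation}\label{dsc}
t_{\rm mix}(\eta)=O\Bigl(\rho^{-1}\bigl(\log\log(3/\min_n\sigma(n))+\log(1/\eta)\bigr)\Bigr).
\end{equation}

Unless stated otherwise, constants depend only on $d$, $K$ and $\delta$.
The letter $C$ may change from line to line, and it does not grow when
$\varepsilon$ is decreased.

\section{Markov subbases for balanced fibers}\label{subbases}

We denote unit vectors by $e$ and call $e_v\otimes(e_c-e_a)$ an
\emph{elementary table}. If $z$ is a table on the factors outside $J$ with
zero $\Delta_J$-margins, then for any cells $v,w$,
\begin{equation}\label{prism}
\bigotimes_{j\in J}(e_{v_j}-e_{w_j})\otimes z\quad\text{has zero $\Delta$-margins.}
\end{equation}
Indeed, if $F\in\Delta$ omits a factor of $J$, the sum over that factor
vanishes. Otherwise $F\setminus J\in\Delta_J$. For $J\notin\Delta$ there
is no condition on $z$.

A \emph{pattern} is a finite list of \emph{items} $(u_i,a_i,c_i)$, with
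distinct positions $u_i\in\N^d$ and categories $a_i\ne c_i$. Its margins
are those of $\sum_ie_{u_i}\otimes(e_{c_i}-e_{a_i})$. A \emph{random
placement} sends the levels of factor $j$ occurring in the pattern to
independent uniform elements of $[I_j]$, and gives each item an
independent uniform label in $[B]$. Each item then lands on a point of
$\X\times[B]$. In a placement \emph{with root $v$}, level $1$ of each
factor $j$ is sent to $v_j$. We write $\one=(1,\dots,1)$.

A placed pattern \emph{fits} $y$ if each item $i$ lands on a subject of
category $a_i$. It is \emph{valid} if the maps on levels are injective and
all items land on subjects. It is \emph{applicable} at $y$ if it is valid
and fits $y$. To apply it is to change each $a_i$ into $c_i$.

\begin{lemma}\label{absorber}
Let $d\ge1$. There are $\varepsilon,p>0$ and, for all $a\ne c$, a finite
list of patterns with the margins of $e_\one\otimes(e_c-e_a)$ and no item
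at $\one$, with the following property. Let $y$ lie in a
$(\delta,\varepsilon)$-balanced fiber and let $v$ be live. Then a uniform
member of the list, placed at random with root $v$, is applicable at $y$
with probability at least $p$.
\end{lemma}

We call this random placed pattern an \emph{absorber} for
$e_v\otimes(e_c-e_a)$. Each of its items has a random level, so it meets
any given cell with probability $O(\varepsilon)$.

\begin{proof}
Let $n$ be the table of $y$. Call a cell $u$ \emph{$(k,p)$-flexible} if,
for all $a\ne c$, some pattern with at most $k$ items and the margins of
$e_\one\otimes(e_c-e_a)$, placed at random with root $u$, fits $y$ with
probability at least $p$. Here an item at $\one$ is allowed. To
\emph{substitute} such a pattern for an item, we identify $\one$ with the
position of the item and use new levels elsewhere. Positions remain
distinct. We prove the following by induction on $|J|$.

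\medskip\noindent
$(*)$ \emph{For $J\ne[d]$ and $\eta>0$ there are $k,p,\varepsilon$ such
that, in each $J$-slice $H$ containing a live cell, the cells that are not
$(k,p)$-flexible have density less than $\eta$.}

\medskip\noindent\emph{Step 1: a random subtable.}
Sample $R$ independent uniform levels of each factor outside $J$. This
gives a cell $\xi(t)\in H$ for each $t\in T=[R]^{[d]\setminus J}$. The
\emph{type} of the sample is the family of sets
\[
A(t)=\{c:n(\xi(t),c)\ge\delta B/2\},\qquad t\in T .
\]
Call a type \emph{admissible} if all $A(t)$ are nonempty and there is a
real table $z$ on $T$, with zero cell totals and zero $\Delta_J$-margins,
such that $z(t,c)>0$ whenever $c\notin A(t)$.

Put $z_0(t,c)=(\mu-n)(\xi(t),c)/B\in[-1,1]$. For $F\in\Delta_J$, let
$\Pi_F$ average over the coordinates of $t$ outside $F$. Given the sampled
levels of the factors in $F$, each entry of $\Pi_Fz_0$ has mean in
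$[-\varepsilon,\varepsilon]$. By the bounded differences inequality, it
deviates from its mean by more than $\zeta$ with probability at most
$2\exp(-\zeta^2R/(2d))$. Choose $R$ large and then $\varepsilon$ small. By
a union bound and \eqref{liveslice}, with probability at least $1-\eta/2$
all cells $\xi(t)$ are live and all
$\|\Pi_Fz_0\|_\infty\le2^{-2^d-1}\delta$.

The $\Pi_F$ are commuting projections and do not increase the supremum
norm. So $z=\prod_{F\in\Delta_J}(I-\Pi_F)z_0$ has zero margins and zero
cell totals, and $\|z-z_0\|_\infty\le\delta/2$. For $c\notin A(t)$ we have
$z_0(t,c)>\delta/2$. Also $A(t)\ne\emptyset$, because a live cell has at
least $K\delta B$ subjects. Thus the type is admissible with probability
at least $1-\eta/2$.

\medskip\noindent\emph{Step 2: a pattern for each admissible type.}
The conditions on $z$ are rational and homogeneous, so we may take $z$
integral. Each $z(t,\cdot)$ is then a sum of vectors $e_c-e_a$ with
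$a\in A(t)$. Fix $a'\in A(\one)$ and $c'\ne a'$. The vector
$z(\one,\cdot)-(e_{c'}-e_{a'})$ is still nonnegative outside $A(\one)$. So
we may take $e_{c'}-e_{a'}$ as the first summand at $t=\one$.

Let $q$ bound the number of summands, over all admissible types and all
these choices. Replace each level by $q$ copies indexed by $\Z/q\Z$.
Number the summands of $z(t,\cdot)$ from $0$, and put summand $\ell$ at
all positions $(t,x)$ with $\sum_jx_j=\ell$. Summing over any one $x_j$
gives $z(t,\cdot)$. Every $F\in\Delta_J$ omits a factor outside $J$, so the
resulting pattern $m$ has zero $\Delta_J$-margins. Taking copy $0$ of
level $1$ as the new level $1$, it contains the item $(\one,a',c')$.

\medskip\noindent\emph{Step 3: many placements fit.}
Let $\mathcal U\subseteq H$ have density at least $\eta$. It suffices to
find a $(k,p)$-flexible cell in $\mathcal U$, with $k,p$ independent of
$\mathcal U$. For some admissible type, the event that the sample has this
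type and that $\xi(\one)\in\mathcal U$ has probability at least
$p_1=\eta2^{-K|T|-1}$. Take $q$ independent copies of each of the
$r\le dR$ sampled levels. By Jensen's inequality, applied to one variable
at a time, the event holds for all $q^r$ choices of copies with
probability at least $p_2=p_1^{q^r}$. In that case each item of $m$ fits
with probability at least $\delta/2$ over its label.

By \eqref{prism}, the pattern $\bigotimes_{j\in J}(e_1-e_2)\otimes m$ has
zero margins. For $j\in J$, send level $1$ to the level of $H$ and level
$2$ to a uniform level. An item using such a level $2$ lands on a uniform
cell of a $J'$-slice containing $H$, with $J'\subsetneq J$. By induction,
all these cells are flexible, with suitable constants, with probability at
least $1-p_2/2$. Hence there is $u\in\mathcal U$ such that, given that the
root is $u$, both events hold with probability at least $p_2/2$.

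Substitute for these items the patterns given by flexibility. Up to
renaming levels there are boundedly many choices, so one choice works with
probability bounded below. For each $c'\ne a'$ we obtain a pattern of
bounded size with zero margins that contains $(\one,a',c')$ and, with root
$u$, fits $y$ with probability bounded below. Deleting that item leaves
the margins of $e_\one\otimes(e_{a'}-e_{c'})$. Now write
$e_c-e_a=(e_c-e_{a'})+(e_{a'}-e_a)$. Realize the first term by one item at
$\one$ and the second by the pattern just found, omitting a term that is
zero. So $u$ is flexible, and $(*)$ is proved.

\medskip
Finally let $v$ be live. By \eqref{prism} with $J=[d]$, the table
$e_\one\otimes(e_c-e_a)$ has the margins of a pattern with one item at
each of the other points of $\{1,2\}^d$. With root $v$, each of these
lands on a uniform cell of a slice through $v$ of positive dimension. By
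$(*)$ with $\eta=2^{-d-1}$, all are flexible with probability at least
$1/2$. Substitute as before. The maps on levels fail to be injective with
probability $O(\varepsilon)$, so it remains to decrease $\varepsilon$.
\end{proof}

\begin{lemma}\label{compensate}
For each $k$ there are $\varepsilon,C_k>0$ with the following property.
Let $\Omega$ be $(\delta,\varepsilon)$-balanced, with $d\ge1$, and let $z$
be a sum of at most $k$ elementary tables at live cells.
\begin{enumerate}
\item[(a)] Let $\Omega'$ be the set of assignments whose margins are those
of $\Omega$ plus those of $z$. Then $|\Omega'|\ge|\Omega|/C_k$, and each
$y\in\Omega$ differs from some element of $\Omega'$ on at most $C_k$
subjects.
\item[(b)] Suppose that these cells lie in a $J$-slice $H$, with
$J\ne\emptyset$, and that $z$ has zero $\Delta_J$-margins. Then $z$ has
the margins of a sum of at most $2^dk$ elementary tables at live cells
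outside $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take independent absorbers for the terms of $z$. For each $y$, they
are disjoint and applicable with probability at least
$p^k-O_k(\varepsilon)\ge p^k/2$. So some fixed outcome is disjoint and
applicable at a fraction at least $p^k/2$ of $\Omega$. Applying it is an
injection into $\Omega'$.

(b) Use \eqref{prism} with $w$ uniform. By \eqref{liveslice}, the new
cells are live and outside $H$ with probability $1-O_k(\varepsilon)$.
\end{proof}

\begin{proposition}\label{paths}
There are $\varepsilon,D>0$ such that any two assignments of a
$(\delta,\varepsilon)$-balanced fiber are joined in the fiber by at most
$DW$ steps, each changing at most $D$ subjects.
\end{proposition}

\begin{proof}
We use induction on $d$. For $d=0$ there is one cell and there are no
margins, so we change one subject at a time. Let $d\ge1$, and let $D_1$ be
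the constant for $d-1$ factors. Let $\varepsilon_1$ be small enough for
$d-1$ factors and for Lemma \ref{compensate} with $k=2^dD_1$. Take a large
integer $m_0\ge3/\varepsilon_1$ and put $\varepsilon=1/m_0$. Let $y'$ be
the target assignment and $n'$ its table.

Order the levels of each factor at random. Repeatedly delete the last
level of a largest factor, until all factors have $m_0$ levels. If the
largest factor of one of these subtables has $m$ levels, then each of its
factors is complete or has at least $m-1$ levels. There are at most $d$
subtables for each $m$.

In each subtable, consider the averages of $(n'-\mu)/B$ over the
$F$-slices, $F\in\Delta$, and the densities of $\X_0$ in the lines. There
are $O(m^d)$ of them. Apply Hoeffding's inequality for sampling without
replacement, one factor at a time. Each quantity differs by more than
$\varepsilon_1/3$ from its value in the whole table with probability
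exponentially small in $m$. The sum over $m\ge m_0$ is less than one if
$m_0$ is large. Fix an order for which no such deviation occurs.

Suppose that the current assignment agrees with $y'$ outside a subtable
$S$ of the sequence. Let $S'=S\setminus H$ be the next subtable, where $H$
is a $\{j\}$-slice of $S$. On $H$ the two assignments lie in the same
$(\delta,\varepsilon_1)$-balanced fiber of $\Delta_{\{j\}}$. By induction
they are joined there by at most $D_1|H|B$ steps.

Every element of $\Omega$ that agrees with $y'$ outside $S$ restricts to a
$(\delta,\varepsilon_1)$-balanced fiber on $S'$. Indeed, its averages over
the $F$-slices of $S'$ differ from those of $y'$ by at most $B/m_0$. So
each step in $H$ can be compensated by a bounded change in $S'$, by Lemma
\ref{compensate}(b) in $S$ and Lemma \ref{compensate}(a) in $S'$. We reach
an assignment that agrees with $y'$ outside $S'$.

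On the last subtable, the difference of the two tables is a conformal sum
of at most $m_0^dB$ elements of the Graver basis for that size, which is a
finite set \citep{St96}. Adding them one at a time keeps the table
nonnegative. When the tables agree, at most $m_0^dB$ exchanges of two
subjects within a cell finish the path.
\end{proof}

We now reduce every bounded change to moves of one fixed size. For cells
$v,w$ and $G\subseteq[d]$, let $v^G$ be the cell that agrees with $v$ on
$G$ and with $w$ elsewhere. Expand
$e_v=\bigotimes_j((e_{v_j}-e_{w_j})+e_{w_j})$ and discard the terms that
have zero margins by \eqref{prism}. We find that $e_v$ has the same
margins as
\begin{equation}\label{cone}
\sum_{G\in\Delta}\lambda_G\,e_{v^G},\qquad
\lambda_G=\sum_{F\in\Delta,\ F\supseteq G}(-1)^{|F\setminus G|}.
\end{equation}

Let $s$ be a subject in cell $v$ with $y_s=a\ne K$. The \emph{reset of $s$
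at $y$} is the following random placed pattern. Choose a uniform
\emph{corner} $w\in\X$. Take the item that changes $s$ from $a$ to $K$.
For each $G\in\Delta$, add $|\lambda_G|$ independent absorbers for
$\operatorname{sign}(\lambda_G)\,e_{v^G}\otimes(e_a-e_K)$. If $v^G$ is
live, condition these absorbers to be applicable at $y$. If $y_s=K$, the
reset is empty.

The underlying pattern uses level $1$ for $v$, level $2$ for $w$, and
separate new levels for each absorber. It has zero margins by
\eqref{cone}. A \emph{free reset} of $s$ is obtained in the same way, with
a uniform $a\ne K$ and no conditioning. By Lemma \ref{absorber}, the law
of a nonempty reset has density at most $C$ with respect to that of a free
reset.

Choose $N$ so that every reset, and every absorber together with its root,
uses at most $N$ levels of each factor. A pattern is \emph{standard} if it
has zero margins and uses at most $N$ levels of each factor.

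\begin{lemma}\label{loop}
Let $\Omega$ be $(\delta,\varepsilon)$-balanced, with $\varepsilon$ as in
Lemma \ref{absorber} or smaller. Let $y,y'\in\Omega$ differ exactly on
$A$, and let $A'$ be disjoint from $A$, with $|A|,|A'|\le k$. Let $U_s$,
$s\in A$, be resets at $y$ with a common corner and otherwise independent.
Their absorbers can be redistributed to form placed patterns $U'_s$,
$s\in A$, such that:
\begin{enumerate}
\item[(a)] the law of $U'_s$ is within $O_k(\varepsilon)$ in total
variation of that of the reset of $s$ at $y'$, and, if $U'_s$ is nonempty,
it has density at most $C$ with respect to a free reset;
\item[(b)] with probability $1-O_k(\varepsilon)$, the $U_s$ are disjoint
and applicable at $y$, the $U'_s$ are disjoint and applicable at $y'$, all
of them avoid $A'$, and applying all $U_s$ to $y$ gives the same
assignment as applying all $U'_s$ to $y'$.
\end{enumerate}
\end{lemma}

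\begin{proof}
Let $G\in\Delta$. Since $y$ and $y'$ have the same margins, there is a
permutation $\pi_G$ of $A$ such that $s$ and $\pi_G(s)$ lie in the same
$G$-slice and $y_{\pi_G(s)}=y'_s$. If $y'_s\ne K$, let $U'_s$ consist of
the item changing $s$ from $y'_s$ to $K$ and, for each $G$, the absorbers
of $U_{\pi_G(s)}$ that belong to $G$. Otherwise let $U'_s$ be empty. Every
absorber is used exactly once.

Thus $U'_s$ is built like the reset at $y'$, except that its absorbers are
conditioned at $y$. An absorber that avoids $A$ is applicable at $y$ if
and only if it is applicable at $y'$. This gives (a).

With probability $1-O_k(\varepsilon)$, all roots $v^G$ are live, and the
random levels are distinct and differ from the levels of $A\cup A'$. Then
both procedures give category $K$ to all of $A$ and apply all the
absorbers. This gives (b).
\end{proof}

\begin{theorem}\label{connect}
There are $\varepsilon>0$ and $N$, depending only on $d,K,\delta$, such
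that every $(\delta,\varepsilon)$-balanced $\Omega$ is connected by
standard patterns. In particular, the moves with entries in $\{0,\pm1\}$
supported on $N\times\dots\times N$ subtables form a Markov subbasis for
the fiber.
\end{theorem}

\begin{proof}
Apply Lemma \ref{loop}(b), with $k=D$, to each step given by Proposition
\ref{paths}.
\end{proof}

\section{Partially frozen tables}\label{partial}

For $E\subseteq\Sub$, an \emph{$E$-class} is a nonempty set consisting of
all assignments in $\Omega$ with given values on $E$. It is a fiber on the
subjects $\Sub\setminus E$, with the same $\X$ and $B$. It need not be
balanced, because $E$ may contain most of a line. We repair this by
freezing more subjects.

\begin{proposition}\label{closure}
For each $\varepsilon_1>0$ there are $\varepsilon,C_1>0$ with the
following property. If $\Omega$ is $(\delta,\varepsilon)$-balanced, there
is an increasing map $E\mapsto\overline E\supseteq E$ on the subsets of
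$\Sub$, with $\overline\emptyset=\emptyset$, such that every
$\overline E$-class
\begin{enumerate}
\item[(a)] is $(\delta/2,\varepsilon_1)$-balanced, and
\item[(b)] has at least $e^{-C_1|E|}|\Omega|$ elements.
\end{enumerate}
\end{proposition}

\begin{proof}
We may decrease $\varepsilon_1$ so that Proposition \ref{paths}, and Lemma
\ref{compensate} with $k=2^dD$, apply with $\delta/2$ to tables with at
most $d$ factors. Call a slice $H$ of dimension $r$ \emph{heavy} if it
contains at least $\varepsilon^{r+1}|H|B$ subjects of $E$. Let
$\overline E$ consist of $E$ and all subjects in heavy slices. For each
$J$ the $J$-slices are disjoint, so
\begin{equation}\label{heavy}
\sum_{H\text{ heavy}}|H|B\le2^d\varepsilon^{-d-1}|E| .
\end{equation}
If $\X$ itself is heavy, then (a) is trivial and (b) follows from
$|\Omega|\le K^W$. Assume that it is not. We freeze the heavy slices one
at a time, in order of decreasing dimension, and then the remaining
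subjects of $E$ one at a time.

We prove (a) at every stage of this process. Let $\ell$ be a line in
direction $j$ that lies in no slice frozen so far. If a frozen $J$-slice
meets $\ell$, then $j\in J$. The $J$-slices meeting $\ell$ partition a
slice $H^+\supseteq\ell$ of one more dimension. This slice is not heavy,
since otherwise it would have been frozen earlier. So at most a fraction
$\varepsilon$ of these $J$-slices are heavy. Hence the union $\X_1$ of
$\X_0$ and the frozen slices is $(2^d+1)\varepsilon$-thin.

A cell outside $\X_1$ has lost fewer than $\varepsilon B$ subjects.
Rescale $\mu$ in each cell to the new total. Outside $\X_1$, the new $\mu$
is at least $(\delta-\varepsilon)B$, and $n-\mu$ changes by at most
$\varepsilon B$. On $\X_1$ it changes by at most $B$ and becomes zero. By
\eqref{liveslice}, all averages in Definition \ref{balanced} are now
$O(\varepsilon B)$. This proves (a) for small $\varepsilon$.

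For (b), consider a class at some stage and the next heavy $J$-slice $H$.
The restrictions of the class to $H$ lie in one balanced fiber $\Omega_H$
of $\Delta_J$. For $x\in\Omega_H$, let $Z(x)$ be the number of extensions
of $x$ in the class. If $Z(x)>0$, these extensions form a balanced fiber
by (a). Suppose that $x'\in\Omega_H$ differs from $x$ on at most $D$
subjects. Apply Lemma \ref{compensate}(b) before freezing $H$ and Lemma
\ref{compensate}(a) afterwards. This gives $Z(x')\ge Z(x)/C$.

By Proposition \ref{paths}, any two values of $Z$ have ratio at most
$C^{D|H|B}$. Since $|\Omega_H|\le K^{|H|B}$, freezing $H$ divides the size
of a class by at most $e^{C|H|B}$. In the same way, by Lemma
\ref{compensate}(a), freezing one of the remaining subjects divides it by
at most $C$. Now (b) follows from \eqref{heavy}.
\end{proof}

\section{Mixing time for balanced fibers}\label{mixing}

\begin{theorem}\label{main}
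Let $d\ge1$, $K\ge2$ and $\delta>0$. There are $\varepsilon,N,C>0$ such
that, for every model $\Delta$ and every $(\delta,\varepsilon)$-balanced
fiber with sample size $M\ge1$, the chain $P_N$ satisfies
\[
\frac1{CM}\le\rho\le\frac CM,\qquad
t_{\rm mix}(\eta)\le CM\log(M/\eta)\quad(0<\eta\le1/4).
\]
Moreover, $t_{\rm mix}(1/4)\ge C_B^{-1}M\log M$, where $C_B$ depends only
on $d,K,\delta$ and $B$.
\end{theorem}

The proof rests on a quadratic estimate, for which we need some notation.
We identify a placed standard pattern $\alpha$ with its set of subjects.
Let $\tau_\alpha$ be the involution of $\Omega$ that applies $\alpha$ or
its reverse if one of them is applicable, and otherwise does nothing. Put
$\nabla_\alpha f=f\circ\tau_\alpha-f$. Norms and inner products refer to
the uniform probability measure on $\Omega$. The operator $\nabla_\alpha$
is self-adjoint and $\nabla_\alpha^2=-2\nabla_\alpha$. If $\alpha$ and
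$\beta$ are disjoint, then $\nabla_\alpha$ and $\nabla_\beta$ commute, so
\begin{equation}\label{commute}
\langle\nabla_\alpha f,\nabla_\beta f\rangle=\tfrac14\|\nabla_\alpha\nabla_\beta f\|^2 .
\end{equation}

Let $\alpha$ be a random placement of a uniform standard pattern with
positions in $[N]^d$, and let $\beta$ be an independent copy. Put
\[
L=W\,\E\nabla_\alpha,\qquad L_s=W\,\E[\ind{s\in\alpha}\nabla_\alpha],\qquad
\Dir(f)=-\langle f,Lf\rangle=\frac W2\,\E\|\nabla_\alpha f\|^2 .
\]
For $J\subseteq[d]$, let $A_J(\alpha)$ be the set of subjects whose level
in each factor of $J$ is used by $\alpha$. It contains $\alpha$ and has at
most $N^dW/I_J$ elements. Define
\begin{align*}
X(f)&=\sum_s\|L_sf\|^2,\\
Y_J(f)&=WI_J\,\E\bigl[\ind{\alpha\cap\beta=\emptyset,\ \beta\cap A_J(\alpha)\ne\emptyset}\,\|\nabla_\alpha\nabla_\beta f\|^2\bigr].
\end{align*}

\begin{proposition}\label{quadratic}
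If $\varepsilon$ is small enough, then for every
$(\delta,\varepsilon)$-balanced $\Omega$ and every function $f$ on
$\Omega$,
\begin{align}
\|Lf\|^2&\ge\frac{W^2}4\,\E\bigl[\ind{\alpha\cap\beta=\emptyset}\|\nabla_\alpha\nabla_\beta f\|^2\bigr]+X(f)-C\varepsilon\Dir(f),\label{bochner}\\
\Dir(f)&\le C\Bigl(X(f)+\sum_{J\subseteq[d]}Y_J(f)\Bigr).\label{local}
\end{align}
\end{proposition}

\begin{proof}
Write $h=\E\|\nabla_\alpha f\|^2$ and $Y=\sum_JY_J(f)$.

Let $Q=|\alpha\cap\beta|$. Insert $1=\ind{Q=0}+Q-(Q-1)_+$ into
$\|Lf\|^2=W^2\E\langle\nabla_\alpha f,\nabla_\beta f\rangle$. By
\eqref{commute}, the first two terms give the first two terms of
\eqref{bochner}. Two subjects of a valid $\alpha$ lie in different cells,
so $\beta$ contains both with probability at most $C\varepsilon/W$. Using
$2|\langle g,g'\rangle|\le\|g\|^2+\|g'\|^2$, the third term is at most
$C\varepsilon Wh$ in absolute value. This proves \eqref{bochner}. We prove
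\eqref{local} in three steps.

\medskip\noindent\emph{Step 1: patterns with common levels.}
Let $(\alpha',\beta')$ be a joint random placement of two fixed standard
patterns, which may have any levels in common. We claim that
\begin{equation}\label{pairs}
\E\bigl[\ind{\alpha'\cap\beta'=\emptyset}\|\nabla_{\alpha'}\nabla_{\beta'}f\|^2\bigr]\le CY/W .
\end{equation}
Let $\alpha',\beta'$ be valid and disjoint, let $g=\nabla_{\alpha'}f$, and
suppose that $y'=\tau_{\beta'}y\ne y$. Apply Lemma \ref{loop} with
$A=\beta'$ and $A'=\alpha'$. The permutations $\pi_G$ can be chosen from
the pattern of $\beta'$ and the direction in which it is applied. With
probability at least $1/2$, the difference $g(y')-g(y)$ is a sum of
boundedly many terms $\pm\nabla_Ug(y'')$. Here $U$ is one of the $U_s$ or
$U'_s$ and is disjoint from $\alpha'$. The assignment $y''$ is the image
of $y$ under a product of the involutions
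$\tau_{\beta'},\tau_{U_s},\tau_{U'_s}$.

Square this sum and take expectations. Remove the conditioning on the
absorbers, which costs a factor $C$, and add the bounds for the two
directions of $\beta'$. All placements are now independent of $y$, so
$y''$ is uniform given the placements. The left side of \eqref{pairs} is
therefore at most $C$ times a bounded sum of terms
\[
\E\bigl[\ind{\alpha'\cap U=\emptyset}\|\nabla_{\alpha'}\nabla_Uf\|^2\bigr].
\]
In such a term, the patterns of $\alpha'$ and $U$ share only levels of the
item $s$, say in the factors of $J$. So $(\alpha',U)$ is distributed as
$(\alpha,\beta)$ conditioned on the choice of the two patterns and on
$|J|$ coincidences of levels. This event has probability at least
$1/(CI_J)$, and on it a valid $\beta$ meets $A_J(\alpha)$. The term is thus
at most $CY_J(f)/W$, which proves \eqref{pairs}.

\medskip\noindent\emph{Step 2: a gradient is nearly a sum over subjects.}
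Put $\psi_s(y)=-\E\,\nabla_Uf(y)$, where $U$ is the reset of $s$ at $y$.
Put $r_s(y)=\E(\nabla_Uf(y))^2$, where now $U$ is a free reset of $s$.
Then $\psi_s^2\le Cr_s$. A free reset at a uniform point of $\X\times[B]$
is a random placement of a standard pattern. Hence
\begin{equation}\label{psi}
\sum_s\|\psi_s\|^2\le C\sum_s\E_y\,r_s(y)\le CWh .
\end{equation}
Let $R_\alpha=\nabla_\alpha f-\sum_{s\in\alpha}\nabla_\alpha\psi_s$. We
claim that
\begin{equation}\label{remainder}
\E\|R_\alpha\|^2\le C(Y/W+\varepsilon h).
\end{equation}

We have $R_\alpha(y)=0$ unless $y'=\tau_\alpha y\ne y$. In that case apply
Lemma \ref{loop} with $A=\alpha$, and put
\begin{align*}
Z&=f(y')-f(y)-\sum_{s\in\alpha}\nabla_{U_s}f(y)+\sum_{s\in\alpha}\nabla_{U'_s}f(y'),\\
r&=(f(y')-f(y))^2+\sum_{s\in\alpha}\bigl(r_s(y)+r_s(y')\bigr).
\end{align*}
Each subject lies in $\alpha$ with probability at most $C/W$. So the mean
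of $r$ over $y$ and $\alpha$ is at most $Ch$, by \eqref{psi}.

Let $\mathcal G$ be the event in Lemma \ref{loop}(b). Two densities that
are bounded by $C$ and at $L^1$ distance $O(\varepsilon)$ are at squared
$L^2$ distance $O(\varepsilon)$. So Lemma \ref{loop} and the
Cauchy--Schwarz inequality give
\[
\bigl(R_\alpha(y)-\E[Z\mid y,\alpha]\bigr)^2\le C\varepsilon r,\qquad
\bigl(\E[Z\,\ind{\mathcal G^c}\mid y,\alpha]\bigr)^2\le C\varepsilon r .
\]
On $\mathcal G$, number the resets $U_1,\dots,U_k$, and let $y^i$ be the
result of applying the first $i$ of them to $y$. Telescoping twice,
\[
f(y^k)-f(y)-\sum_j\nabla_{U_j}f(y)=\sum_{i<j}\nabla_{U_i}\nabla_{U_j}f(y^{i-1}).
\]
The same identity holds for $y'$ and the $U'_j$, with the same final
assignment $y^k$. Subtracting, we see that $Z$ is a bounded sum of second
differences along disjoint pairs of resets. Remove the conditioning as in
Step 1 and apply \eqref{pairs} to each pair. This gives
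$\E[Z^2\ind{\mathcal G}]\le CY/W$, and \eqref{remainder} follows.

\medskip\noindent\emph{Step 3: summation by parts.}
Since $\nabla_\alpha^2=-2\nabla_\alpha$,
\[
h=\E\langle\nabla_\alpha f,R_\alpha\rangle-\frac2W\sum_s\langle L_sf,\psi_s\rangle
\le C\sqrt h\,\Bigl(\sqrt{Y/W+\varepsilon h}+\sqrt{X(f)/W}\Bigr),
\]
by \eqref{psi} and \eqref{remainder}. For small $\varepsilon$ this gives
$Wh\le C(X(f)+Y)$, which is \eqref{local}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Define absorbers, $N$ and standard patterns with $\delta/2$ in place of
$\delta$. Choose small constants $\gamma,\varepsilon_1>0$, such that in
particular Theorem \ref{connect} and Proposition \ref{quadratic} apply to
$(\delta/2,\varepsilon_1)$-balanced fibers. Take $\varepsilon$ and
$C_1\ge1$ from Proposition \ref{closure}, and put $\kappa=\gamma/C_1$. By
\eqref{liveslice}, $W/C\le M\le W$.

\medskip\noindent\emph{Step 1: the inequality on $\Omega$.}
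We show that
\begin{equation}\label{lsi}
\kappa\Ent(f^2)\le\Dir(f)\qquad\text{for all $f$ on $\Omega$.}
\end{equation}
For $E\subseteq\Sub$ put
\begin{align*}
\Dir_E(f)&=\frac W2\,\E\bigl[\ind{\alpha\cap E=\emptyset}\|\nabla_\alpha f\|^2\bigr],\\
\Def(E)&=\max_{\|f\|=1}\bigl(\kappa\Ent(f^2)-\Dir_E(f)\bigr).
\end{align*}
The function $\Def$ is increasing, and \eqref{lsi} says that
$\Def(\emptyset)\le0$. Choose $E_0$ to maximize
$\Def(\overline{E_0})-\gamma|E_0|$, and let $E=\overline{E_0}$. For every
$A\subseteq\Sub$ we then have
\begin{equation}\label{maximal}
\Def(E\cup A)\le\Def(\overline{E_0\cup A})\le\Def(E)+\gamma|A| .
\end{equation}
Let $f$ attain $\Def(E)$. Replacing $f$ by $|f|$, we may assume $f\ge0$.
We claim that $\Dir_E(f)=0$.

Until the claim is proved, set $\nabla_\alpha=0$ whenever $\alpha$ meets
$E$, and define $L$, $X$ and $Y_J$ accordingly. These are the operators of
the $E$-classes, which are balanced by Proposition \ref{closure}(a).
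Averaging over the classes, \eqref{bochner} and \eqref{local} hold on
$\Omega$ with $\Dir_E$ and $\varepsilon_1$.

The function $x^2\log x^2$ is continuously differentiable. The Lagrange
equation of $f$ is
\[
-Lf=\kappa f\log f^2-\Def(E)f ,
\]
where the multiplier is found by taking the inner product with $f$. Put
$g_\alpha=\nabla_\alpha f$ and $F_\alpha=(f^2+f^2\circ\tau_\alpha)/2$. The
derivative of $x\log x^2$ is $\log x^2+2$, so
\[
g_\alpha\,\nabla_\alpha(f\log f^2)\le g_\alpha^2(\log F_\alpha+3).
\]
Since $F_\alpha$ has mean one, the variational formula for entropy gives
$\langle g_\alpha^2,\log F_\alpha\rangle\le\Ent(g_\alpha^2)$. Therefore
\[
\|Lf\|^2=\frac W2\,\E\langle g_\alpha,\nabla_\alpha(-Lf)\rangle
\le\frac W2\,\E\bigl[\kappa\Ent(g_\alpha^2)+(3\kappa-\Def(E))\|g_\alpha\|^2\bigr].
\]

Let $A(\alpha)\supseteq\alpha$ be any sets of at most $k$ subjects. By the
definition of $\Def(E\cup A(\alpha))$ and by \eqref{maximal},
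\[
\kappa\Ent(g_\alpha^2)\le\Dir_{E\cup A(\alpha)}(g_\alpha)+(\Def(E)+\gamma k)\|g_\alpha\|^2 .
\]
The terms in $\Def(E)$ cancel, and we get
\[
\|Lf\|^2\le\frac{W^2}4\,\E\bigl[\ind{\beta\cap A(\alpha)=\emptyset}\|\nabla_\alpha\nabla_\beta f\|^2\bigr]+(\gamma k+3\kappa)\Dir_E(f).
\]
Comparing with \eqref{bochner},
\begin{multline*}
X(f)+\frac{W^2}4\,\E\bigl[\ind{\alpha\cap\beta=\emptyset,\ \beta\cap A(\alpha)\ne\emptyset}\|\nabla_\alpha\nabla_\beta f\|^2\bigr]\\
\le(\gamma k+3\kappa+C\varepsilon_1)\Dir_E(f).
\end{multline*}
Taking $A(\alpha)=\alpha$ and $k=N^d$ gives
$X(f)\le C(\gamma+\varepsilon_1)\Dir_E(f)$. Taking $A(\alpha)=A_J(\alpha)$
and $k=N^dW/I_J$, the second term on the left equals $WY_J(f)/(4I_J)$.
Since $W/I_J\ge1$, we get $Y_J(f)\le C(\gamma+\varepsilon_1)\Dir_E(f)$. Now
\eqref{local} yields
\[
\Dir_E(f)\le C(\gamma+\varepsilon_1)\Dir_E(f).
\]
This $C$ does not depend on $\gamma$ or $\varepsilon_1$, so we may assume
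$C(\gamma+\varepsilon_1)<1$. The claim follows.

By Theorem \ref{connect}, $f$ is constant on each $E$-class. By
Proposition \ref{closure}(b), $f^2\le e^{C_1|E_0|}$ everywhere. Hence
$\Def(E)=\kappa\Ent(f^2)\le\gamma|E_0|$. The choice of $E_0$ now gives
$\Def(\emptyset)\le\Def(E)-\gamma|E_0|\le0$, which proves \eqref{lsi}.

\medskip\noindent\emph{Step 2: comparison with $P_N$.}
Let $m\ne0$ be a move produced by a standard pattern, and suppose that it
uses $\ell_j$ levels of factor $j$. Put $p_m=\prod_jI_j^{-\ell_j}$. The
chain $P_N$ proposes $m$ with probability at least $p_m/C$. On the other
hand, $\alpha$ is valid and produces $\pm m$ with probability at most
$Cp_m$.

For uniform $y$, the probability that $y$ has table $n$ and $\tau_\alpha y$
has table $n+m$ is symmetric in the two tables. It is therefore at most
\[
Cp_m\min\{\sigma(n),\sigma(n+m)\}\le C\sigma(n)P_N(n,n+m).
\]
So $\Dir(f)\le CW\langle f,(I-P_N)f\rangle_\sigma$ for every function of
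the table, and \eqref{lsi} gives $\rho\ge1/(CM)$. Since
$\sigma(n)\ge K^{-M}$, the upper bound on the mixing time follows from
\eqref{dsc}.

\medskip\noindent\emph{Step 3: the upper bound on $\rho$.}
Let $v$ be live and put $\xi_v=n(v,1)-\E_\sigma n(v,1)$. In any
assignment, some category has at least $\delta B$ subjects in $v$. One of
them can be changed so as to alter $\xi_v$, and together with an absorber
this is a standard pattern. By Lemma \ref{absorber},
$\Dir(\xi_v)\ge B/C$.

The function $\xi_v$ is a sum of functions of single subjects. By
\eqref{commute},
$\langle\nabla_\alpha\xi_v,\nabla_\beta\xi_v\rangle$ vanishes unless
$\alpha$ and $\beta$ both meet $v$ and have a subject in common. Labels are
independent of levels, so this has probability at most $C/(|\X|^2B)$.
Thus $\|L\xi_v\|^2\le CB$, and
\[
\Var\xi_v\ge\Dir(\xi_v)^2/\|L\xi_v\|^2\ge B/C .
\]
Also $\langle\xi_v,(I-P_N)\xi_v\rangle_\sigma\le N^d/|\X|$. So the spectral
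gap, and hence $\rho$, is at most $C/M$.

\medskip\noindent\emph{Step 4: the lower bound on the mixing time.}
In this step constants may depend on $B$, and we may assume that $M$ is
large. For a table $n_0$ put $\Phi=\sum_v\xi_v(n_0)\xi_v$, the sum being
over the live cells. Under $\sigma$ it has mean zero and, by the spectral
gap, variance at most $CM$.

The spectrum of $P_N$ is nonnegative. By Jensen's inequality and Step 3,
the mean of $P_N^t\Phi(n_0)$ over $n_0\sim\sigma$ is
\[
\sum_v\langle\xi_v,P_N^t\xi_v\rangle_\sigma\ge C^{-1}Me^{-Ct/M}.
\]
Choose $n_0$ for which $P_N^t\Phi(n_0)$ is at least this large.

Couple two copies of the chain by using the same random choices. They can
acquire new disagreements only if the chosen subtable contains a cell
where they already differ. So the expected number of such cells grows by a
factor at most $1+C/M$ per step. Consequently $P_N^r\Phi$ differs by at
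most $Ce^{Cr/M}$ between tables one step apart. Summing the variances of
the martingale increments, the variance of $\Phi$ after $t$ steps from
$n_0$ is at most $Cte^{Ct/M}$.

For $t$ a small enough multiple of $M\log M$, the two means differ by at
least $M^{0.9}$, and both standard deviations are at most $M^{0.6}$.
Chebyshev's inequality gives $t_{\rm mix}(1/4)>t$.
\end{proof}

The hypothesis of Theorem \ref{main} holds for random data under mild
conditions, whether or not the model being tested is true.

\begin{corollary}\label{random}
Let $\theta>0$, and take $\varepsilon,N$ from Theorem \ref{main} with
$\delta=\theta^2$. Suppose that all $I_j\ge1/\varepsilon$ and all
$b_v\ge\theta B$. Suppose that the subjects respond independently, each
category having probability at least $\theta$. Then, with probability at
least
\[
1-2^{d+1}K|\X|\exp\bigl(-2\varepsilon^2B\min_jI_j\bigr),
\]
the chain $P_N$ is irreducible on the observed fiber and mixes in
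$O(M\log M)$ steps.
\end{corollary}

\begin{proof}
Take $\mu=\E n$. Every $F$-slice with $F\in\Delta$ has at least
$\min_jI_j$ cells. Apply Hoeffding's inequality to each of the at most
$2^dK|\X|$ margins.
\end{proof}

The next two examples show that $N$ must depend on $\delta$, and that the
assumption on the numbers of levels cannot simply be dropped. The first is
a version of the logarithmic bound for trades in cyclic Latin squares
\citep{DK89}.

\begin{example}\label{cyclic}
Take $d=3$, $K=2$, $b_v=1$ and all two-way margins. Let $q$ be a prime
dividing every $I_j$, and put $n(v,1)=1$ exactly when
$v_1+v_2+v_3\equiv0\pmod q$. For large $I_j$ the fiber is
$(1/q,\varepsilon)$-balanced. It contains other tables, obtained from the
other residues.

Suppose that a nonzero move applicable at $n$ changes $k$ cells, with
$64^k<q$. By Dirichlet's approximation theorem, after multiplication by a
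nonzero residue, the at most $3k$ levels involved have representatives
$x(i)$ with $|x(i)|\le q/4$. The function $(x(v_1)+x(v_2)+x(v_3))^2$ is a
sum of functions of two coordinates. So it is orthogonal to the change in
$n(\cdot,1)$. But it is zero where this change is $-1$ and positive where
it is $+1$, a contradiction. Hence moves changing at least
$\log(1/\delta)/\log64$ cells are needed, where $\delta=1/q$.
\end{example}

\begin{example}\label{short}
Take $2\times2\times2\times I\times I$ zero-one tables, with
$I\equiv2\pmod4$, and the model generated by $\{1,4,5\}$, $\{2,4,5\}$,
$\{3,4,5\}$, $\{1,2,3,4\}$ and $\{1,2,3,5\}$. View a table as an
$I\times I$ array of subsets of the cube $\{0,1\}^3$, with indices modulo
$I$. Put the four even points at each $(i,i)$ and the four odd points at
each $(i,i+1)$. Put antipodal pairs on the other diagonals, using each of
the four pairs equally often. The margins are those of the real table
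equal to $1/2$ on the first two diagonals and $1/4$ elsewhere.

In every table of this fiber, the entries off the two diagonals are
antipodal pairs. So the number of even points minus the number of odd
points is zero there. These differences have fixed row and column sums.
Hence a move that changes one of them changes all $2I$ differences on the
two diagonals. Exchanging the even and odd sets gives another table of the
fiber, so such a move is needed.
\end{example}

Example \ref{cyclic} and the two bounds of Theorem \ref{main} lead to the
following questions.

\begin{problem}
How fast must the size of the moves grow as $\delta\to0$? For fixed
$d,K,\delta$ and $B$, does $P_N$ exhibit cutoff on balanced fibers?
\end{problem}

\section{Discussions}

For two-way tables, positive bounds are enough to make the smallest moves
sufficient. For general hierarchical models we have used a quantitative
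form of positivity, together with a lower bound on the numbers of levels.
Under these assumptions moves of bounded size connect the whole fiber, and
no Gr\"obner basis of the full table has to be computed. The resulting
chain samples the exact conditional distribution, to any fixed accuracy,
in $O(M\log M)$ steps.

The constants in Lemma \ref{absorber} are very large and we have not tried
to estimate them. Theorem \ref{main} therefore determines the order of
growth, but it does not prescribe $N$ or a run length for a given small
table. It also makes no claim for fibers near the boundary of the marginal
polytope.

Step 1 of the proof of Theorem \ref{main} uses little about tables. It
needs commutation of disjoint moves, Proposition \ref{quadratic} and
connectivity after freezing, and the size bound of Proposition
\ref{closure}. It may therefore apply to other chains with many conserved
quantities.

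\end{document}
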